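# On the Conditional Near-Optimality of Rivest's Mistake Bound for Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decision lists with $D$ layers over $n$ variables can be learned online with $O(n\log D)$ mistakes when running time is unlimited. Rivest's algorithm runs in polynomial time, but makes $O(Dn)$ mistakes. We show that this exponential gap in the dependence on $D$ is inherent, provided that a noisy planted constraint satisfaction problem with a Reed–Solomon predicate is hard. Under this assumption every polynomial time learner, whatever hypotheses it uses, makes $\Omega(Dn/\log^3 D)$ mistakes for all $D$ up to a fixed power of $n$. A second construction gives $Dn/\mathrm{polylog}(n)$ mistakes for $\log n\le D\le\sqrt n$, and hence $n^{3/2}/\mathrm{polylog}(n)$ mistakes for general decision lists. This second bound is unconditional for learners whose prediction probabilities are polynomials of polylogarithmic degree. For all polynomial time learners it requires a further hardness assumption.

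## 1. Introduction

Decision lists (Rivest, 1987) are among the basic classes of computational learning theory, yet the number of mistakes needed to learn them efficiently is unknown. Nevo and El-Yaniv (2002) studied this question in terms of the number $D$ of *layers* in the list. Two bounds stand out in their study. Rivest's algorithm makes $O(Dn)$ mistakes, and their Multi-Layered Winnow makes $O(r^D\log n)$ mistakes on lists with $r$ relevant variables. They suggested that a combination of the two algorithms might do better.

Information theory leaves much room for such an improvement. A list with $D$ layers is described by $O(n\log D)$ bits, so an unbounded learner needs only $O(n\log D)$ mistakes. In the PAC model, even an efficient learner needs only $O(n\log D)$ examples for constant accuracy. Rivest's algorithm finds the layer of each variable by linear search, and one may hope to replace this by something closer to binary search.

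We show that this is impossible under a hardness assumption on random constraint satisfaction. The assumption concerns constraints which say that the shifted values of $q$ variables over $\mathbb F_q$ lie on a line. If noisy planted instances are indistinguishable from random ones for $q$ up to a small power of the number of variables, then every polynomial time learner makes

$$\Omega\!\left(Dn/\log^3 D\right)$$

mistakes, for all $D$ up to a fixed power of $n$ (Theorem 12). In this range, Rivest's bound is therefore optimal up to a factor of $O(\log^3 D)$. The learner may be randomized and may use any hypotheses.

We then extend the range to $D\le\sqrt n$, with a loss that is polylogarithmic in $n$ (Theorem 16). Here the hard lists have at most $D\sqrt n$ relevant variables, so the bound also limits what can be gained by adding Winnow-like steps. The extension is unconditional for low-degree learners, and conditional on a second assumption for general polynomial time learners. We do not determine the optimal bound for $D>\sqrt n$, and we do not settle the question of attribute efficiency.

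Both results use one device. We construct almost $n$ examples whose labels look random, but which are classified by a list with logarithmically many layers and far fewer than $n$ variables. Each part of this list errs only on examples that an earlier part captures, and the earlier parts deal with geometrically shrinking hidden sets of examples. The adversary spends few layers and few variables in this way, and so can repeat the construction many times.

The paper is organized as follows. Section 2 gives the definitions and the main assumption, and Section 3 reviews earlier work. Section 4 proves the main lower bound. Section 5 extends it to $\sqrt n$ layers, and Section 6 lists open problems.

## 2. Preliminaries

In this section we fix the learning model, the concept class and the hardness assumption. Logarithms are to base 2, and $[m]=\{1,\dots,m\}$.

### 2.1 The Mistake Bound Model

We use the model of Littlestone (1988). In each trial the learner receives an instance $\vec x\in\{0,1\}^n$, predicts its label, and is told the label $c(\vec x)$ given by the target $c$. The learner knows $n$ and $D$, and may be randomized. Its *mistake bound* on a class is the supremum of its expected number of mistakes, over all targets in the class and all fixed sequences of instances.

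A *polynomial time learner* spends $\mathrm{poly}(n)$ time per trial. By adding a clock, we may assume that it does so on every sequence of labeled instances.

### 2.2 Decision Lists

A *monotone decision list* is a sequence of nodes $\langle x_{i_1},o_1\rangle,\dots,\langle x_{i_r},o_r\rangle$, where $o_1,\dots,o_r\in\{0,1\}$. Its *length* is $r$. The list *captures* an instance if at least one of its variables is 1 in that instance. It then outputs the bit of the first such node. On all other instances it outputs 0.

A *layer* is a maximal run of consecutive nodes with the same output. We write $\mathrm{DL}(n,D)$ for the class of monotone decision lists over $n$ variables with at most $D$ layers. Lower bounds for this class also apply when negated variables are allowed.

### 2.3 The Planted Line Problem

Let $q=2^h$. An instance has $N$ vertices and $M=32h^2qN$ constraints. A constraint is a tuple $(v_z,b_z)_{z\in\mathbb F_q}$ of vertices $v_z\in[N]$ and shifts $b_z\in\mathbb F_q$. In both of the following distributions, all the $v_z$ are independent and uniform.

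- In a *random* instance, all shifts are independent and uniform.
- In a *planted* instance, we first draw a uniform assignment $\theta:[N]\to\mathbb F_q$. Each constraint is then independently *genuine* with probability $1/2$. A genuine constraint draws its own uniform $\alpha,\beta\in\mathbb F_q$ and sets
$$b_z=\theta(v_z)+\alpha+\beta z\qquad(z\in\mathbb F_q).$$
The other constraints have independent uniform shifts.

The *advantage* of a circuit is the absolute difference between its acceptance probabilities on the two distributions.

**Assumption A (with bound $Q$).** *For every polynomial $p$, the largest advantage of a circuit of size $p(N)$, over all powers of two $8\le q\le Q(N)$, tends to 0 as $N\to\infty$.*

We use this assumption either with every constant bound $Q$, or with $Q(N)=N^c$ for some arbitrarily small $c>0$.

The values of a random line are pairwise independent. For constant $q$, Assumption A is thus a case of the familiar conjecture that noisy pairwise independent planting cannot be detected from linearly many constraints. See Feige (2002), Barak et al. (2013) and Feldman et al. (2015) for Boolean hypotheses of this kind. Random constraints defined by linear codes also resist the Lasserre hierarchy (Tulsiani, 2009), even when the field size and the arity are small powers of $N$ (Bhaskara et al., 2012). These results are evidence for the assumption and are not used in our proofs.

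## 3. Related Results

We review the upper bounds with which our results should be compared, and then the hardness results and ideas on which we build.

### 3.1 Rivest's Algorithm

The online form of Rivest's algorithm (Helmbold et al., 1990) keeps a set of candidate variables for each layer. Each mistake removes at least one candidate from one layer. The resulting bound is stated in terms of layers by Nevo and El-Yaniv (2002, Theorem 8).

**Theorem 1 (Rivest; Helmbold, Sloan and Warmuth)** *There is a polynomial time learner for $\mathrm{DL}(n,D)$ with mistake bound $O(Dn)$.*

### 3.2 Algorithms Based on Winnow

For constant $D$, Multi-Layered Winnow makes $O(r^D\log n)$ mistakes (Nevo and El-Yaniv, 2002). Dhagat and Hellerstein (1994) had obtained a comparable PAC bound. Klivans and Servedio (2006) run Winnow on monomials, and obtain $2^{\tilde O(r^{1/3})}\log n$ mistakes in time $n^{\tilde O(r^{1/3})}$. Servedio et al. (2012) give further tradeoffs. These bounds improve on Theorem 1 when the list is very short or has very few layers.

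### 3.3 Computationally Unbounded Learning and PAC Learning

A function in $\mathrm{DL}(n,D)$ is determined by the output of its first layer and by the first layer, if any, in which each variable appears. Hence $|\mathrm{DL}(n,D)|\le 2(D+1)^n$, and the Halving algorithm (Littlestone, 1988) makes at most $1+n\log(D+1)$ mistakes.

Given a sample, the greedy algorithm finds in polynomial time a consistent list with $O(D)$ layers. By Occam's Razor (Blumer et al., 1987), $O(n\log D)$ examples therefore suffice for efficient PAC learning with constant accuracy and confidence, for $D\ge2$. Our lower bounds thus depend both on the computational restriction and on the online nature of the model.

### 3.4 Hardness Results

Blum (1994) separated efficient PAC learning from efficient mistake bound learning, using a class built from one-way functions. Servedio (2000) used cryptographic constructions to prove hardness of attribute efficient learning. Neither result concerns lists of single variables. Daniely et al. (2013) used random constraint satisfaction to prove lower bounds on the sample size of efficient learners with unrestricted hypotheses, and our reduction follows this general approach.

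Two further ideas have clear predecessors. Distributions whose mass shrinks geometrically along a list underlie the threshold weight and discrepancy bounds for decision lists (Beigel, 1994; Buhrman et al., 2007). Passing from linear constraints to a small fraction of fully satisfied conjunctions is a step in the reductions of Feige (2002).

## 4. A Lower Bound Nearly Linear in the Number of Layers

We first isolate the object that the adversary repeats. We then give a combinatorial condition for building it, and obtain this condition from the planted line problem.

### 4.1 Puzzles

We regard a matrix $X\in\{0,1\}^{m\times n_0}$ as a sequence of $m$ instances, one per row. Its columns are the variables. A column *contains* the rows in which it is 1.

**Definition 2** *An $(m,n_0,\ell,k)$-**puzzle** is a pair of distributions $\mathcal P,\mathcal N$ with the following properties.*

- *$\mathcal P$ produces a matrix $X\in\{0,1\}^{m\times n_0}$, labels $y\in\{0,1\}^m$ and a monotone list $L$ over the columns. The list has at most $\ell$ layers, captures every row $i$, and gives it the label $y_i$. Its expected length is at most $k$.*
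- *$\mathcal N$ produces a pair $(X,y)$ of the same dimensions, in which $y$ is uniform and independent of $X$.*

Let $n\ge 2n_0$. Figure 1 shows how the adversary uses a puzzle. The strategy does not depend on the learner's predictions.

> **Adversary's strategy ($P$ phases)**
>
> Draw $(X_1,y_1,L_1),\dots,(X_P,y_P,L_P)$ independently from $\mathcal P$. Initially no variable is *retired*. For $p=1,\dots,P$:
>
> 1. If more than $n/2$ variables are retired, stop.
> 2. Identify the columns of $X_p$ with the first $n_0$ variables that are not retired.
> 3. Present the rows of $X_p$ in order, with the labels $y_p$. Set all other variables to 0.
> 4. Retire the variables of $L_p$.

Figure 1: Repeating a puzzle.

**Definition 3** *A puzzle **fools** a learner if the following holds for every phase and every outcome of the earlier phases with which this phase is reached. Conditioned on that outcome, the learner errs with probability at least $2/5$ in each trial of the phase.*

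**Observation 4** *Fix the earlier phases, and let $F_i(X,y)$ be the probability that the learner errs in the $i$-th trial of the current phase when this phase uses $(X,y)$. Then $\mathbb E_{\mathcal N}F_i=1/2$.*

Indeed, under $\mathcal N$ the label $y_i$ is a fair bit, independent of everything that the learner has seen. To fool a learner, it is therefore enough that $|\mathbb E_{\mathcal P}F_i-\mathbb E_{\mathcal N}F_i|\le 1/10$ for all these functions $F_i$.

**Lemma 5** *Let $n\ge 2n_0$ and $20Pk\le n$. Suppose that an $(m,n_0,\ell,k)$-puzzle fools a learner for $P$ phases. Then there is a sequence of instances on which the learner makes at least $Pm/4$ mistakes in expectation. This sequence is labeled by a list in $\mathrm{DL}(n,P\ell)$ of length at most $10Pk$.*

**Proof** Let $G$ be the event that the lengths of $L_1,\dots,L_P$ sum to at most $10Pk$. By Markov's inequality, $\Pr[G]\ge 0.9$. Since $10Pk\le n/2$, all phases are reached when $G$ occurs.

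On $G$, let the target be the concatenation $L_1L_2\cdots L_P$. It has at most $P\ell$ layers. Consider an instance of phase $p$. The variables of $L_1,\dots,L_{p-1}$ are retired, so they are 0. The list $L_p$ captures the instance and labels it correctly, so the later lists have no effect. Thus the target is consistent with the whole sequence.

Let $Z\le Pm$ be the number of mistakes. Each phase is reached with probability at least $0.9$, so $\mathbb EZ\ge 0.9\cdot0.4\,Pm$. Consequently,
$$\mathbb E[Z\,\mathbf 1_G]\ge 0.36\,Pm-0.1\,Pm>Pm/4 .$$
Some outcome in $G$ therefore gives the required sequence. ■

Notice that only the variables of $L_p$ are retired. The other columns of $X_p$ are available again in the next phase. This allows the total number of mistakes to be much larger than $n$.

### 4.2 Lists from Hidden Depths

Suppose that each row $i$ has a label $y_i$ and a *depth* $d_i\in\{0,\dots,h\}$. The depths will be hidden from the learner. Suppose also that each column has a *type* $(j,\sigma)$, consisting of a *level* $j\in\{0,\dots,h-1\}$ and a *sign* $\sigma\in\{0,1\}$.

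**Definition 6** *A column of type $(j,\sigma)$ is **valid** if every row $i$ that it contains satisfies*
$$d_i\ge j\ \text{ when } y_i=\sigma,\qquad d_i\ge j+1\ \text{ when } y_i\ne\sigma .$$

**Definition 7** *Let $V$ be a set of valid columns. Row $i$ is **covered** if $d_i<h$ and some column in $V$ of type $(d_i,y_i)$ contains it. Otherwise the row is **exceptional**.*

**Example 1** *A valid column of type $(0,1)$ may contain any row labeled 1, but it may contain a row labeled 0 only if that row has positive depth. Such a column can contain equally many rows of each label. Still, it gives the correct label to every row of depth 0 that it contains.*

To the typed columns we always append $m$ *singleton* columns, the $i$-th of which contains only row $i$.

**Lemma 8** *Let $V$ be a set of valid columns, and let $E$ be the set of exceptional rows. There is a list of length $|V|+|E|$, with at most $h+2$ layers, that captures every row and labels it correctly.*

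**Proof** The list consists of $h+1$ blocks. The first block has the singleton column of each $i\in E$, with output $y_i$. It is followed by one block for each level $j=h-1,h-2,\dots,0$, in this order. The block of level $j$ has the columns of $V$ of that level, each with its sign as output.

Inside each block we group the nodes by output. We put output 0 first in the odd blocks and output 1 first in the even blocks. The last group of a block then has the same output as the first group of the next block. Hence there are at most $2(h+1)-h=h+2$ layers.

An exceptional row is decided correctly by its singleton. Now let $i$ be a covered row. No singleton in the list contains it. By validity, no column in $V$ of level above $d_i$ contains it, and every column in $V$ of level $d_i$ that contains it has sign $y_i$. At least one column of the latter kind exists, so the output is $y_i$. ■

### 4.3 A Puzzle from the Planted Line Problem

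Let $q=2^h\le N$. Fix a chain of additive subgroups
$$\mathbb F_q=U_0\supset U_1\supset\dots\supset U_h=\{0\},\qquad |U_j|=2^{-j}q .$$
The rows are the $m=Nq$ pairs $(v,g)\in[N]\times\mathbb F_q$. Figure 2 turns each of the $M=32h^2m$ constraints into a column.

> **Reduction**
>
> 1. Give every row an independent uniform label.
> 2. Divide the constraints, by their index, into $2h$ groups of size $16hm$, one for each type.
> 3. For each constraint $(v_z,b_z)_z$ of type $(j,\sigma)$, start an empty column. Independently for each $z\in\mathbb F_q$:
>    - (a) Draw a uniform $u_z\in U_j$, and consider the row $(v_z,\,b_z+u_z)$.
>    - (b) If its label is $\sigma$, add it to the column with probability $1/2$.
>    - (c) If its label is not $\sigma$, add it exactly when $u_z\in U_{j+1}$.
> 4. Append the $m$ singleton columns.

Figure 2: From constraints to labeled instances.

Let $\mathcal N$ and $\mathcal P$ be the output distributions on random and planted instances, respectively. The list that belongs to $\mathcal P$ is defined in Lemma 11. Although the reduction reads the labels, on a random instance it leaves no trace of them in the matrix.

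**Lemma 9** *Under $\mathcal N$, the matrix $X$ is independent of the labels $y$.*

**Proof** Fix $y$, a constraint and a position $z$. The pair $(v_z,b_z)$ is uniform, so the row $(v_z,b_z+u_z)$ is uniform and independent of $u_z$. Given this row, Step 3(b) adds it with probability $1/2$. So does Step 3(c), because $U_{j+1}$ has index 2 in $U_j$.

Each position therefore contributes a uniform row with probability $1/2$, and nothing otherwise. Different positions and constraints are independent. This describes the distribution of $X$ without reference to $y$. ■

For a planted instance with assignment $\theta$, define the depth of the row $(v,g)$ to be the largest $j$ such that $g-\theta(v)\in U_j$. Call a constraint of type $(j,\sigma)$ *usable* if it is genuine, $\beta=0$ and $\alpha\in U_{j+1}$. This happens with probability

$$\frac12\cdot\frac1q\cdot 2^{-(j+1)}=\frac{2^{-j-2}}q. \tag{1}$$

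**Lemma 10** *The column of a usable constraint is valid.*

**Proof** The row considered at position $z$ is $(v_z,g)$, where $g-\theta(v_z)=\alpha+u_z$. This element lies in $U_j$, so the row has depth at least $j$. If the row has label different from $\sigma$ and is added, then $u_z\in U_{j+1}$. In that case $\alpha+u_z\in U_{j+1}$, and the depth is at least $j+1$. ■

**Lemma 11** *The pair $\mathcal P,\mathcal N$ is an $(Nq,\ n_0,\ h+2,\ 18hN)$-puzzle with $n_0\le 33h^2Nq$.*

**Proof** There are $32h^2m+m\le33h^2m$ columns, and Lemma 9 gives the requirement on $\mathcal N$. Let $V$ be the set of columns of usable constraints, and let $L$ be the list of Lemma 8. It remains to bound the expected length of $L$. By (1),
$$\mathbb E|V|=\sum_{j=0}^{h-1}2\cdot16hm\cdot\frac{2^{-j-2}}{q}\le 16hN .$$

Next fix $\theta$ and $y$. The typed columns are then independent. Take a row of depth $j<h$ and label $\sigma$, and a constraint of type $(j,\sigma)$. Condition on the constraint being usable, and on its value of $\alpha$. The pairs $(v_z,\alpha+u_z)$ are independent and uniform in $[N]\times U_j$. Each position therefore adds our row independently, with probability
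$$a=\frac1{N|U_j|}\cdot\frac12=\frac{2^{j-1}}m .$$
Since $qa\le q/(4N)\le1$, the column contains the row with probability at least $1-e^{-qa}\ge qa/2$. Together with (1), this shows that the constraint covers the row with probability at least
$$\frac{2^{-j-2}}q\cdot\frac{q\,2^{j-2}}m=\frac1{16m}.$$

There are $16hm$ constraints of this type. Hence the row is exceptional with probability at most $e^{-h}\le1/q$. In addition, exactly $N$ rows have depth $h$. So $\mathbb E|E|\le m/q+N=2N$, and the expected length is at most $16hN+2N\le18hN$. ■

The bound $1/(16m)$ does not depend on $j$. Usable constraints are rarer at deeper levels, but they concentrate on proportionally fewer rows. This is why the number of columns exceeds the number of rows by a factor of only $O(h^2)$.

**Theorem 12** *Let $\mathcal A$ be a polynomial time learner, possibly randomized. In each of the following cases, for all sufficiently large $n$, the mistake bound of $\mathcal A$ on $\mathrm{DL}(n,D)$ is at least*
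$$\frac{Dn}{4000\log^3D}.$$

1. *Assumption A holds with every constant bound, and $D\ge8$ is a constant.*
2. *Assumption A holds with the bound $N^c$ for some $0<c<1$, and $8\le D\le n^{c/2}$.*

**Proof** Set
$$h=\lceil\log D\rceil,\qquad q=2^h,\qquad N=\left\lfloor\frac n{66h^2q}\right\rfloor,\qquad P=\left\lfloor\frac D{h+2}\right\rfloor .$$
In Case 1, $q$ is a constant. In Case 2, $q<2n^{c/2}$ and $N\ge n^{1-c/2}/O(\log^2n)$. Since $c(1-c/2)>c/2$, we have $q\le N^c$ for large $n$. In both cases, for large $n$, Assumption A applies to $q$, and $q\le N$ and $n\le N^2$.

Take the puzzle of Lemma 11. It has $n_0\le n/2$. Since $D\le q$ and $h\ge3$,
$$20Pk\le 20\cdot\frac q{h+2}\cdot\frac{18hn}{66h^2q}<\frac{6n}{h(h+2)}\le n .$$

We claim that the puzzle fools $\mathcal A$ for large $n$. Fix an outcome of the earlier phases and a trial $i$ of the current phase. Consider the following test on an instance of the line problem. It applies the reduction to obtain $(X,y)$. It runs $\mathcal A$ on the earlier phases, which are built into the test, and then on $(X,y)$. It accepts if $\mathcal A$ errs in trial $i$.

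This test is a randomized circuit of size $\mathrm{poly}(N)$, where the polynomial depends only on $\mathcal A$. Its advantage is $|\mathbb E_{\mathcal P}F_i-\mathbb E_{\mathcal N}F_i|$, and its coins can be fixed without decreasing the advantage. By Assumption A, the advantage of every such test is at most $1/10$ for large $n$. Observation 4 now gives the claim.

Lemma 5 yields a target with at most $P(h+2)\le D$ layers, on which $\mathcal A$ makes at least $PNq/4$ mistakes in expectation. For $D\ge8$ we have $D\ge h+2$, so $P\ge D/(2(h+2))$. Also $Nq\ge n/(132h^2)$, $h\le\frac43\log D$ and $h+2\le2\log D$. Therefore
$$\frac{PNq}4\ge\frac{Dn}{1056\,h^2(h+2)}\ge\frac{Dn}{4000\log^3D}.\qquad\blacksquare$$

By Theorem 1, this bound is tight up to a factor of $O(\log^3D)$.

## 5. Reaching $\sqrt n$ Layers

In Section 4 the range of $D$ is limited by the range of Assumption A. We now plant valid columns directly in a sparse random matrix. This gives a much larger range, but we do not know how to derive its hardness from Assumption A. We analyze it by the low-degree method (Hopkins and Steurer, 2017; Kunisky et al., 2019).

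Let $h\ge2$ and $\Delta\ge h^2$ be integers, and put
$$q=2^h,\qquad m=q^2,\qquad K=4hq\Delta .$$
There are $m$ rows with independent uniform labels. There are $K^2$ columns of each type, and the $m$ singleton columns. A column $c$ of type $(j,\sigma)$ has *density* $p_c=2^{-j}h/K$.

Under $\mathcal N_{h,\Delta}$, each entry $X_{ic}$ of a typed column is 1 with probability $p_c$, independently of the other entries and of the labels.

Under $\mathcal P_{h,\Delta}$, the rows receive independent depths, independent of the labels, with $\Pr[d_i\ge j]=2^{-j}$ for $0\le j\le h$. Each typed column is independently *planted* with probability $1/K$. Given these choices, the entries are independent. In a column that is not planted, $X_{ic}=1$ with probability $p_c$. In a planted column of type $(j,\sigma)$, $X_{ic}=1$ with probability $p_cw_{ic}$, where
$$w_{ic}=\begin{cases}2^{j}\,\mathbf 1[d_i\ge j], & y_i=\sigma;\\ 2^{j+1}\,\mathbf 1[d_i\ge j+1], & y_i\ne\sigma.\end{cases}$$
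These are probabilities, since $p_cw_{ic}\le2h/K\le1$. Notice that $w_{ic}$ has mean 1 for either value of $y_i$.

**Lemma 13** *The pair $\mathcal P_{h,\Delta},\mathcal N_{h,\Delta}$ is a $(q^2,\ n_0,\ h+2,\ 9h^2\Delta q)$-puzzle with $n_0\le33h^3\Delta^2q^2$.*

**Proof** There are $2hK^2+m\le33h^3\Delta^2q^2$ columns. Planted columns are valid by the definition of $w_{ic}$. Let $V$ be the set of planted columns, so that $\mathbb E|V|=2hK$.

Fix the labels and depths. A row of depth $j<h$ and label $\sigma$ is covered by each column of type $(j,\sigma)$ independently, with probability $h/K^2$. It is therefore exceptional with probability at most $e^{-h}\le1/q$. A row has depth $h$ with probability $1/q$. By Lemma 8, the expected length of the list is at most $2hK+2m/q\le9h^2\Delta q$. ■

**Definition 14** *A function of a matrix and its labels has **attribute degree** at most $\Delta$ if it is a sum of real functions, each depending only on the labels and on at most $\Delta$ columns. A learner has attribute degree at most $\Delta$ if, in every trial and on all input sequences, its probability of predicting 1 is such a function of the instances and labels seen so far.*

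This includes every learner whose prediction probabilities are polynomials of degree at most $\Delta$ in the bits that it has seen. The running time is not restricted. We do not claim that the definition includes Winnow or Rivest's algorithm, since these apply thresholds to their intermediate results.

**Lemma 15** *Let $F(X,y)\in[0,1]$ have attribute degree at most $\Delta$. Then*
$$\left|\mathbb E_{\mathcal P_{h,\Delta}}F-\mathbb E_{\mathcal N_{h,\Delta}}F\right|^2\le\frac{12h^2}{\Delta^2}+2\left(\frac{2eh}{\Delta}\right)^{\Delta}.$$
*In particular, the difference tends to 0 as $h\to\infty$, uniformly for $\Delta\ge h^2$.*

**Proof** See Appendix A. ■

Bounds of this kind are commonly taken as evidence of computational hardness. They do not prove it, and the inference fails for some specially constructed distributions (Holmgren and Wein, 2021). We therefore state separately the assumption that we need.

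**Assumption B.** *For some integer constant $a\ge2$, circuits of size $\mathrm{poly}(2^h)$ have advantage $o(1)$ in distinguishing the pairs $(X,y)$ of $\mathcal P_{h,h^a}$ from those of $\mathcal N_{h,h^a}$.*

**Theorem 16** *Let $n$ be sufficiently large and let $\log n\le D\le\sqrt n$. The following bounds hold even for the lists in $\mathrm{DL}(n,D)$ of length at most $D\sqrt n$.*

1. *Let $\Delta$ be an integer with $\log^2n\le\Delta\le n^{1/4}$. Every learner of attribute degree at most $\Delta$ has mistake bound $\Omega\big(Dn/(\Delta^2\log^4n)\big)$.*
2. *Under Assumption B, every polynomial time learner has mistake bound $\Omega\big(Dn/\log^{2a+4}n\big)$.*

**Proof** Let $h$ be the largest integer such that
$$66\,h^3\Delta^2\,4^h\le n ,$$
where in Part 2 we substitute $\Delta=h^a$. In both parts $h\le\frac12\log n$, $h\to\infty$ and $\Delta\ge h^2$. Take the puzzle of Lemma 13. It has $n_0\le n/2$, and the maximality of $h$ gives $m=4^h=\Omega(n/(h^3\Delta^2))$. Furthermore,
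$$k=9h^2\Delta q\le9h^2\sqrt{\frac n{66h^3}}\le2\sqrt{hn}.$$

Let $P=\lfloor D/(h+2)\rfloor$. Since $D\ge\log n\ge h+2$, we have $P=\Omega(D/h)$. For large $n$,
$$20Pk\le40D\sqrt{n/h}\le D\sqrt n\le n .$$

It remains to check that the puzzle fools the learner. Fix the earlier phases, and let $\pi_i(X,y)$ be the probability of predicting 1 in trial $i$ of the current phase. Then $F_i=y_i+(1-2y_i)\pi_i$. In Part 1, $F_i$ has attribute degree at most $\Delta$, so Lemma 15 applies. In Part 2, $F_i$ is the acceptance probability of a randomized circuit of size $\mathrm{poly}(n)=\mathrm{poly}(2^h)$, as in Theorem 12, so Assumption B applies. In either case, Observation 4 shows that the learner is fooled for large $n$.

Lemma 5 gives a target with at most $D$ layers and length at most $10Pk\le D\sqrt n$. The expected number of mistakes is at least $Pm/4=\Omega(Dn/(h^4\Delta^2))$. ■

**Corollary 17** *Under Assumption B, every polynomial time learner for decision lists over $n$ variables has mistake bound at least $n^{3/2}/\mathrm{polylog}(n)$.*

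In comparison, the Halving algorithm makes $O(n\log n)$ mistakes on this class.

## 6. Concluding Remarks and Open Problems

We showed that, under Assumption A, each layer of a decision list costs an efficient learner almost $n$ mistakes, as long as $D$ is at most a small power of $n$. Under Assumption B this remains true up to $\sqrt n$ layers. In these ranges, no polynomial time hybrid improves the worst case of Rivest's algorithm by more than a polylogarithmic factor. Several questions remain.

- *What happens beyond $\sqrt n$ layers?* For general decision lists, our conditional lower bound has exponent $3/2$ and Rivest's bound has exponent 2. The construction of Section 5 does not extend directly. Once planted columns contain many more than $\sqrt m$ rows, their pairwise intersections reveal them.
- *Can the logarithmic factors be removed?* In Theorem 12, one factor comes from the number of layers in a puzzle, one from the number of types, and one from covering almost every row.
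- *Can the assumptions be weakened?* It would be interesting to obtain the same nearly tight bound from learning parity with noise or from planted clique.
- *How short can the hard lists be?* Theorem 16 forces $n/\mathrm{polylog}(n)$ mistakes with lists of length about $\sqrt n$. Puzzles with $m=n^{1-o(1)}$ and $k=n^{o(1)}$ that fool efficient learners would give, by Lemma 5, a lower bound of $n^{2-o(1)}$.

## Appendix A.

In this appendix we prove Lemma 15. We omit the subscripts of $\mathcal P$ and $\mathcal N$. The labels are uniform under both distributions, so it suffices to prove the bound for each fixed $y$. The singleton columns are constant, and we ignore them.

**Step 1: Expansion.** For a set $H$ of matrix positions, let
$$\chi_H(X)=\prod_{(i,c)\in H}\frac{X_{ic}-p_c}{\sqrt{p_c(1-p_c)}} .$$
These functions form an orthonormal basis under $\mathcal N$. Let $C(H)$ be the set of columns that $H$ meets, and let $H_i=\{c:(i,c)\in H\}$. The function $F$ lies in the span of the $\chi_H$ with $|C(H)|\le\Delta$, and $\mathbb E_{\mathcal N}F^2\le1$. By the Cauchy–Schwarz inequality,

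$$|\mathbb E_{\mathcal P}F-\mathbb E_{\mathcal N}F|^2\le\sum_{H\ne\emptyset,\ |C(H)|\le\Delta}(\mathbb E_{\mathcal P}\chi_H)^2. \tag{2}$$

Put $\xi_{ic}=(w_{ic}-1)\sqrt{p_c/(1-p_c)}$, which is a function of the depth $d_i$. Condition on the depths and on the set of planted columns. The factors of $\chi_H$ are then independent. The factor of $(i,c)$ has mean $\xi_{ic}$ if $c$ is planted, and mean 0 otherwise. Since the depths are independent,

$$(\mathbb E_{\mathcal P}\chi_H)^2=K^{-2|C(H)|}\,g(H),\qquad g(H)=\prod_{i=1}^m\Big(\mathbb E_{d_i}\prod_{c\in H_i}\xi_{ic}\Big)^2. \tag{3}$$

**Step 2: One row.** Let $c$ have level $j\le h-1$. We have $\mathbb Ew_{ic}=1$, $\mathbb Ew_{ic}^2\le2^{j+1}$, $|w_{ic}-1|\le2^{j+1}$ and $p_c\le1/2$. Hence
$$\mathbb E\xi_{ic}=0,\qquad \mathbb E\xi_{ic}^2\le 2^{j+2}p_c=\frac1{q\Delta},\qquad \xi_{ic}^2\le 2\cdot4^{j+1}p_c\le\frac1\Delta .$$
The factor of row $i$ in $g(H)$ is thus 1 if $H_i$ is empty, and 0 if $|H_i|=1$. If $|H_i|=t\ge2$, apply the Cauchy–Schwarz inequality to two of the $\xi_{ic}$ and the pointwise bound to the others. This shows that the factor is at most
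$$(q\Delta)^{-2}\Delta^{-(t-2)}=q^{-2}\Delta^{-t}.$$

**Step 3: A fixed set of columns.** Let $S$ be a set of $s\le\Delta$ columns. Summing over the choices of $H_i\subseteq S$ separately for each row, and using $m=q^2$, we get

$$\sum_{H\ne\emptyset,\ C(H)\subseteq S}g(H)\le\Big(1+q^{-2}\sum_{t\ge2}\frac{(s/\Delta)^t}{t!}\Big)^m-1\le e^{s^2/\Delta^2}-1\le\frac{2s^2}{\Delta^2}. \tag{4}$$

Here we used $e^x-1-x\le x^2$ and $e^x-1\le2x$ for $0\le x\le1$.

**Step 4: Averaging.** Choose $S$ at random, including each of the $2hK^2$ typed columns independently with probability $K^{-2}$, and let $s=|S|$. Then $\Pr[C(H)\subseteq S]=K^{-2|C(H)|}$. By (3), the right side of (2) equals
$$\mathbb E_S\sum_{H\ne\emptyset,\ C(H)\subseteq S,\ |C(H)|\le\Delta}g(H).$$

If $s\le\Delta$, the inner sum is at most $2s^2/\Delta^2$ by (4). If $s>\Delta$, every $C(H)$ in the sum lies in a subset of $S$ of size exactly $\Delta$. Applying (4) to each such subset bounds the inner sum by $2\binom s\Delta$. Finally,
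$$\mathbb Es^2\le4h^2+2h\le6h^2,\qquad \mathbb E\binom s\Delta=\binom{2hK^2}{\Delta}K^{-2\Delta}\le\Big(\frac{2eh}\Delta\Big)^\Delta .$$
Adding the two contributions proves the lemma. ■

## References

Boaz Barak, Guy Kindler, and David Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. In *Proceedings of ITCS*, 2013.

Richard Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

Aditya Bhaskara, Moses Charikar, Venkatesan Guruswami, Aravindan Vijayaraghavan, and Yuan Zhou. Polynomial integrality gaps for strong SDP relaxations of Densest $k$-subgraph. In *Proceedings of SODA*, 2012.

Avrim Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5):990–1000, 1994.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Occam's Razor. *Information Processing Letters*, 24:377–380, 1987.

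Harry Buhrman, Nikolay Vereshchagin, and Ronald de Wolf. On computation and communication with small bias. In *Proceedings of CCC*, 2007.

Amit Daniely, Nati Linial, and Shai Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *Proceedings of NIPS*, 2013.

Aditi Dhagat and Lisa Hellerstein. PAC learning with irrelevant attributes. In *Proceedings of FOCS*, 1994.

Uriel Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, 2002.

Vitaly Feldman, Will Perkins, and Santosh Vempala. On the complexity of random satisfiability problems with planted solutions. In *Proceedings of STOC*, 2015.

David Helmbold, Robert Sloan, and Manfred K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5(2):165–196, 1990.

Justin Holmgren and Alexander S. Wein. Counterexamples to the low-degree conjecture. In *Proceedings of ITCS*, 2021.

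Samuel B. Hopkins and David Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. In *Proceedings of FOCS*, 2017.

Adam R. Klivans and Rocco A. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

Dmitriy Kunisky, Alexander S. Wein, and Afonso S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Nicholas Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

Ziv Nevo and Ran El-Yaniv. On online learning of decision lists. *Journal of Machine Learning Research*, 3:271–301, 2002.

Ronald L. Rivest. Learning decision lists. *Machine Learning*, 2(3):229–246, 1987.

Rocco A. Servedio. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60(1):161–178, 2000.

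Rocco A. Servedio, Li-Yang Tan, and Justin Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *Proceedings of COLT*, 2012.

Madhur Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. In *Proceedings of STOC*, 2009.
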